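# Bounded Drift for a Simple PAC-MDP Analysis of Increasingly Cautious Optimism

Claude

*Autonomous unpublished manuscript*

**Abstract**

Zhang, Tang and Yao showed that the exploration strategies ICR and ICV are PAC-MDP by reducing them to R-MAX and V-MAX, whose guarantees rest on the explore-or-exploit analysis. We replace that analysis with a one-step inequality: at a known state-action pair, the clipped gap between the optimistic value and the true value grows in expectation. Since the gap is bounded, it can seldom be large. The resulting proof takes about a page, covers all four strategies at once, and uses no external result beyond Hoeffding's inequality. It also removes two logarithmic factors from the standard R-MAX bound.

## 1 Introduction

An agent in Reinforcement Learning (RL) has to act in a Markov Decision Process (MDP) while it is still estimating the dynamics. The cost of doing so can be measured by its sample complexity, which counts the timesteps at which its policy falls more than $\varepsilon$ short of optimal [Kakade, 2003]. Strategies that keep this count polynomial with high probability are called PAC-MDP [Strehl *et al.*, 2009]. Two examples are R-MAX [Brafman and Tennenholtz, 2002] and V-MAX [Rao and Whiteson, 2012], which treat a state-action pair optimistically until its visit count reaches a threshold.

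Zhang, Tang and Yao [2015] let this threshold grow over time, obtaining Increasingly Cautious R-MAX (ICR) and Increasingly Cautious V-MAX (ICV). Their main result, Theorem 3.1 of that paper, is that the sample complexity remains $\tilde O\big(\frac{|S|^2|A|V_{\max}^3}{\varepsilon^3(1-\gamma)^3}\big)$.

Their argument is brief because it delegates the work to the R-MAX theorem of Strehl *et al.* [2009]. That theorem is proved by the method of Kearns and Singh [2002] and Kakade [2003]. One builds an auxiliary MDP on the known pairs, applies a simulation lemma, truncates the horizon, separates cases by the probability of escaping the known pairs, and counts escape attempts over windows of time.

In this paper, we prove the theorem directly, with explicit constants, by looking only one step ahead. We then discuss a second bound of Zhang, Tang and Yao, which is conditional on an oracle. Finally, we compare our proof with earlier ones and identify the ideas it borrows.

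## 2 Background

Let $(S,A,T,R,\gamma)$ be a finite MDP with $0\le\gamma<1$, deterministic rewards $R(s,a,s')\ge0$, and optimal values $Q^*$ and $V^*$. We write $T_{sa}=T(s,a,\cdot)$, $R_{sa}=R(s,a,\cdot)$ and $pf=\sum_{s'}p(s')f(s')$, so that
$$Q^*(s,a)=T_{sa}(R_{sa}+\gamma V^*).\tag{1}$$
The number $V_{\max}$ is any upper bound on both $V^*$ and the single rewards, for instance $R_{\max}/(1-\gamma)$.[^1]

[^1]: No theorem of this form holds if single rewards may be arbitrarily larger than $V_{\max}$. Take $\gamma=0$, one action paying $1/2$, and another paying $1/p$ with probability $p$ and $0$ otherwise. Then $V^*=1$, but with a threshold much smaller than $1/p$ the agent is likely to settle on the worse action.

ICR and ICV have parameters $1\le m_0\le m$ and $\Delta m>0$, where $m=m_{\max}$ is an integer. Their threshold starts at $m_0$ and rises by $\Delta m$ per step. It stops at $m$ after
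$$t_0=\lceil (m-m_0)/\Delta m\rceil$$
steps. We use nothing about their behavior during these first $t_0$ steps.

At a step $t>t_0$, let $n(s,a)$ be the number of earlier visits to $(s,a)$, capped at $m$. Let $\bar T_{sa}$ be the empirical distribution of the first $n(s,a)$ successors of this pair (arbitrary if there are none). The agent's *model* follows $\bar T_{sa}$ with probability
$$w_{sa}=\mathbb I\big(n(s,a)=m\big)\ \text{ in ICR},\qquad w_{sa}=n(s,a)/m\ \text{ in ICV},$$
and otherwise promises the return $V_{\max}$. Rewards of observed transitions are known exactly, so the model's values satisfy
$$\tilde Q(s,a)=(1-w_{sa})V_{\max}+w_{sa}\bar T_{sa}(R_{sa}+\gamma\tilde V),\qquad \tilde V(s)=\max_a\tilde Q(s,a).\tag{2}$$
The agent follows the greedy policy $\pi_t$ of $\tilde Q$, with a fixed rule for ties. R-MAX and V-MAX are the case $m_0=m$.

A step $t>t_0$ is *known* if $n(s_t,a_t)=m$. A known step leaves the model and the policy unchanged. Every other step raises a capped count, so at most $|S||A|m$ steps after $t_0$ are not known.

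Let $\mathbb E_t$ denote expectation given the history up to $s_t$. Step $t$ is a *mistake* if $U_t<V^*(s_t)-\varepsilon$, where $U_t$ is the agent's true value. The *sample complexity* is the total number of mistakes. Zhang, Tang and Yao take $U_t=V^{\pi_t}(s_t)$, while Strehl *et al.* take $U_t=\mathbb E_t\sum_{k\ge0}\gamma^kr_{t+k}$. Our proof covers both choices, since each gives $U_t\ge0$ and
$$U_t=\mathbb E_t[r_t+\gamma U_{t+1}]\quad\text{at every known step.}\tag{3}$$

We use Hoeffding's inequality in its maximal form [Hoeffding, 1963, Section 2]. If $X_1,\dots,X_m\in[0,1]$ are independent and $\alpha>0$, then
$$\Pr\Big(\max_{n\le m}\sum_{i\le n}(X_i-\mathbb EX_i)\ge m\alpha\Big)\le e^{-2m\alpha^2}.\tag{4}$$

## 3 Bounded Drift

Suppose that the model promises much more than the agent will receive. At a known step, the next transition is modeled well and cannot explain this gap. The gap must therefore come from the next state, where it is on average larger by the factor $1/\gamma$. A bounded quantity cannot keep growing in this way unless it is reset, and only the steps that are not known can reset it.

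### 3.1 Drift with Resets

We first state this principle without reference to MDPs.

**Lemma 3.1.** *Let $\Phi_t\in[0,1]$ and $I_t\in\{0,1\}$ be determined by the history at time $t$. Suppose that $\sum_tI_t\le N$ always holds, and that $\Phi_t\le\gamma\,\mathbb E_t\Phi_{t+1}$ whenever $I_t=0$. Then, with probability at least $1-\delta/2$,*
$$(1-\gamma)\sum_t\Phi_t\le4N+2\ln(4/\delta).$$

*Proof.* Put $W_t=2-\Phi_t\in[1,2]$ and $x_t=(1-\gamma)\Phi_t/2\in[0,\frac12]$. If $I_t=0$, then $\mathbb E_t\Phi_{t+1}-\Phi_t\ge(1-\gamma)\mathbb E_t\Phi_{t+1}\ge2x_t$, so
$$\mathbb E_tW_{t+1}\le W_t-2x_t\le W_t(1-x_t)\le W_te^{-x_t}.$$
If $I_t=1$, then $W_{t+1}\le2\le W_te^{2-x_t}$. Hence the expectation of $W_t\exp\sum_{k<t}(x_k-2I_k)$ never increases, and it starts at no more than $2$. It follows that $\mathbb E\exp\sum_{k<t}x_k\le2e^{2N}$. Let $t\to\infty$ by monotone convergence and apply Markov's inequality. □

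### 3.2 Sample Complexity Analysis for ICR and ICV

**Theorem 3.2.** *Let $\varepsilon>0$, $0<\delta<1$ and*
$$m\ge\frac{72V_{\max}^2}{\varepsilon^2(1-\gamma)^2}\ln\frac{2^{|S|+1}|S||A|}{\delta}.\tag{5}$$
*For all $1\le m_0\le m$ and $\Delta m>0$, with probability at least $1-\delta$, the sample complexity of ICR is at most*
$$\Big\lceil\frac{m-m_0}{\Delta m}\Big\rceil+25\,Cm,\qquad\text{where }C=\frac{|S||A|V_{\max}}{\varepsilon(1-\gamma)}.$$
*The same holds for ICV.*

The least admissible $m$ is $\tilde O\big(\frac{|S|V_{\max}^2}{\varepsilon^2(1-\gamma)^2}\big)$. With this choice, the bound is $\tilde O\big(\frac{|S|^2|A|V_{\max}^3}{\varepsilon^3(1-\gamma)^3}\big)$ whenever $(m-m_0)/\Delta m$ is of that order. This is Theorem 3.1 of Zhang, Tang and Yao [2015], together with its version for ICV.

For the proof, rescale the rewards and $\varepsilon$ so that $V_{\max}=1$. We may assume $\varepsilon<1$, since otherwise there are no mistakes. Put $\eta=\varepsilon(1-\gamma)/3$.

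**Definition 3.3.** A model is *accurate* if $w_{sa}|(\bar T_{sa}-T_{sa})f|\le\eta$ for every pair $(s,a)$ and every $f:S\to\mathbb R$ with $\max f-\min f\le4$.

**Lemma 3.4.** *With probability at least $1-\delta/2$, the model is accurate at every step $t>t_0$.*

*Proof.* The expression $w_{sa}(\bar T_{sa}-T_{sa})f$ is linear in $f$ and vanishes on constants. It therefore suffices to bound it above at the vertices $f=4\cdot\mathbb I_B$, $B\subseteq S$, of the cube $[0,4]^S$.

Draw in advance an i.i.d. sequence of successors for each pair, to be used on its consecutive visits. Fix $s,a,B$, and let $X_i$ indicate that the $i$-th successor lies in $B$. At any step, the expression equals either $0$ or $\frac4m\sum_{i\le n}(X_i-\mathbb EX_i)$ for some $n\le m$. By (4), it ever exceeds $\eta$ with probability at most $e^{-m\eta^2/8}$. By (5), these $2^{|S|}|S||A|$ probabilities sum to at most $\delta/2$. □

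**Lemma 3.5.** *An accurate model satisfies $V^*-\varepsilon/3\le\tilde V\le2+\varepsilon/3$.*

*Proof.* Let $\ell$ and $h$ be the minimum and maximum of $\tilde Q-Q^*$, so that $\ell\le\tilde V-V^*\le h$. Subtracting (1) from (2) and omitting subscripts gives
$$\tilde Q-Q^*=(1-w)(1-Q^*)+w(\bar T-T)(R+\gamma V^*)+\gamma w\bar T(\tilde V-V^*).$$
The first term lies in $[0,1-w]$ and the second in $[-\eta,\eta]$. Thus $(1-\gamma w)\ell\ge-\eta$ at a minimizing pair, and $(1-\gamma w)h\le1-w+\eta$ at a maximizing pair. Since $1-\gamma w\ge\max(1-\gamma,1-w)$, we get $\ell\ge-\varepsilon/3$ and $h\le1+\varepsilon/3$. Finally, $V^*\le1$. □

*Proof of Theorem 3.2.* For $t>t_0$, let $\tilde V_t$ be the current model value, and define
$$D_t=\tilde V_t(s_t)-U_t-\varepsilon/3,\qquad
\Phi_t=\begin{cases}\frac12\max(D_t,0)&\text{if the model at step $t$ is accurate,}\\0&\text{otherwise.}\end{cases}$$
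Then $\Phi_t$ is determined by the history at time $t$. By Lemma 3.5, $\Phi_t\in[0,1]$, and every mistake made with an accurate model has $\Phi_t>\varepsilon/6$.

We claim that $\Phi_t\le\gamma\,\mathbb E_t\Phi_{t+1}$ at every known step. This is trivial if the model is inaccurate. Otherwise, steps $t$ and $t+1$ share the same accurate model, and $w_{s_ta_t}=1$. By Lemma 3.5, the function $R_{s_ta_t}+\gamma\tilde V_t$ takes values in $[-\frac13,\frac{10}3]$. So (2) and accuracy give
$$\tilde V_t(s_t)=\tilde Q(s_t,a_t)\le\eta+\mathbb E_t\big[r_t+\gamma\tilde V_{t+1}(s_{t+1})\big].$$
Subtracting (3) and the identity $\varepsilon/3=\eta+\gamma\varepsilon/3$ yields $D_t\le\gamma\,\mathbb E_tD_{t+1}\le2\gamma\,\mathbb E_t\Phi_{t+1}$. The right side is nonnegative, so the claim follows.

Apply Lemma 3.1 to the steps $t>t_0$, with $I_t=0$ exactly at known steps and $N=|S||A|m$. With probability at least $1-\delta$, its conclusion and that of Lemma 3.4 both hold. The number of mistakes is then at most
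$$t_0+\frac6\varepsilon\sum_{t>t_0}\Phi_t\le t_0+\frac{24|S||A|m+12\ln(4/\delta)}{\varepsilon(1-\gamma)}\le t_0+25\,Cm,$$
where the last inequality uses $m\ge72\ln(4/\delta)$. □

The planner need not solve (2) exactly. Suppose that Value Iteration is run after each model update and stopped at Bellman residual at most $\eta/2$. Multiplying the right side of (5) by four gives accuracy $\eta/2$ in Lemma 3.4. In both places where (2) is used, the total error is then still at most $\eta$, and the proof is unchanged.

### 3.3 Relaxed Tasks

Zhang, Tang and Yao also state a conditional bound, their Theorem 3.4, which plays no part in the PAC-MDP guarantee. We do not claim it as worded, because it needs a stronger hypothesis.

A *relaxed task* $L_k$ alters the transitions or discount of the given task $L$. R-MAX with a threshold $\mu_k$ must meet the given $(\varepsilon,\delta)$ guarantee in $L_k$, and its $\varepsilon$-optimal steps in $L_k$ must be $\varepsilon$-optimal in $L$. Let $p_k$ be the probability that its trajectory in $L$ is also possible in $L_k$. Take $m_0\le\mu_0<\dots<\mu_K=m$ and $L_K=L$. An oracle freezes the threshold of ICR on reaching the first level $\mu_J$ at which the trajectory will be possible in $L_J$. The claim is that, with probability $1-\delta$, the expected sample complexity is $\tilde O(C\bar m)$, where
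$$\bar m=\sum_{k=0}^K\mu_k\,p_k\prod_{j<k}(1-p_j).$$

However, a trajectory can be possible in $L_k$ without being typical there. Let $S=\{0,1\}$, $A=\{a,b\}$, $\gamma=0$, $R(s,\cdot,s')=s'$, $V_{\max}=1$, $\varepsilon=1/4$ and $\delta=1/10$, with ties resolved in favor of $a$. From either state, $b$ leads to state $1$ with probability $1/3$. Action $a$ does so with probability $2/3$ in $L$ and $0.95$ in $L_0$. In both tasks, the mistakes are exactly the uses of $b$.

With threshold $\mu_0=1$, R-MAX never uses $b$ in $L_0$ with probability at least $0.9$. Also $p_0=1$, so the oracle freezes the threshold at $1$. But in $L$, with probability $1/9>\delta$, the first trials of $a$ and $b$ at the start state pay $0$ and $1$ respectively. The agent then errs on each of its infinitely many returns to that state.

The original proof sketch treats the oracle as having two further properties. Once these are assumed, the bound follows directly. Here we take $U_t=V^{\pi_t}(s_t)$ and $\varepsilon<V_{\max}$.

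**Corollary 3.6.** *Assume (5) and $t_0\le\beta Cm$ for some $\beta\ge0$. Assume also that (i) $\Pr(J=k\mid J\ge k)=p_k$, and (ii) the probability that $J<K$ and more than $\beta C\mu_J$ mistakes follow the signal is at most $\delta$. Then there is an event $G$ of probability at least $1-2\delta$ such that the sample complexity $X$ satisfies $\mathbb E[X\,\mathbb I_G]\le(2\beta+25)C\bar m$.*

*Proof.* The threshold reaches $\mu_J$ within $1+t_0\mu_J/m\le(\beta+1)C\mu_J$ steps. If $J<K$, assumption (ii) bounds the later mistakes. If $J=K$, the run coincides with the run without an oracle on the same successors, to which Theorem 3.2 applies. So $X\le(2\beta+25)C\mu_J$ outside an event of probability at most $2\delta$. By (i), $\mathbb E\mu_J=\bar m$. □

## 4 Comparison with Earlier Proofs

The closest earlier proof is that of Strehl *et al.* [2009], followed by the reduction of Zhang, Tang and Yao [2015]. We keep the latter's idea of counting all of the first $t_0$ steps as mistakes. The remaining ingredients compare as follows.

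| Explore-or-exploit proof | Present proof |
|---|---|
| Concentration of the empirical model | Lemma 3.4 |
| Simulation lemma and optimism | One identity (Lemma 3.5) |
| Auxiliary MDP on the known pairs | Not needed |
| Truncation to a finite horizon | Not needed |
| Induced inequality comparing trajectories | Not needed |
| Cases according to the escape probability | Not needed |
| Counting escape attempts over windows | One-step potential (Lemma 3.1) |

The earlier R-MAX bound is $O\big(Cm\ln\frac1\delta\ln\frac1{\varepsilon(1-\gamma)}\big)$ for rewards in $[0,1]$. Its two logarithmic factors come from the counting and the truncation, and Theorem 3.2 has neither.

Several of our ingredients are borrowed. Lemma 3.4 is the usual union bound over subsets [Weissman *et al.*, 2003], and Lemma 3.5 is the usual contraction argument. He *et al.* [2021] sum a one-step recursion for the gap between optimistic and true values to bound discounted regret. Clipping of Bellman errors appears in [Simchowitz and Jamieson, 2019]. Zhang, Zhou and Ji [2020] apply it to sample complexity, but still unroll the recursion over a truncated horizon. Exponential potentials are classical in drift analysis [Hajek, 1982], and Lemma 3.1 is a close relative of Lemma 9 of Zhou *et al.* [2026], which bounds the total drift of a bounded process with resets at deterministic times.

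Our contribution is to clip the value gap itself and use it as the bounded potential. To our knowledge, this route to the PAC-MDP bound has not appeared before.

## 5 Conclusion and Discussion

The PAC-MDP guarantee for ICR and ICV, and with it the guarantee for R-MAX and V-MAX, follows from an accurate model and the inequality $\Phi_t\le\gamma\,\mathbb E_t\Phi_{t+1}$ at known steps. The schedule enters only through $t_0$. The theorem therefore holds for any increasing schedule that reaches $m$ by a fixed time, with that time as the additive term.

The proof does not improve the polynomial factors in the bound. A natural next question is whether a variance-sensitive potential can similarly shorten the analysis of strategies with sharper guarantees, such as UCRL$\gamma$ [Lattimore and Hutter, 2014].

## References

[Brafman and Tennenholtz, 2002] R. I. Brafman and M. Tennenholtz. R-max – a general polynomial time algorithm for near-optimal reinforcement learning. *Journal of Machine Learning Research*, 3:213–231, 2002.

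[Hajek, 1982] B. Hajek. Hitting-time and occupation-time bounds implied by drift analysis with applications. *Advances in Applied Probability*, 14(3):502–525, 1982.

[He *et al.*, 2021] J. He, D. Zhou, and Q. Gu. Nearly minimax optimal reinforcement learning for discounted MDPs. In *NeurIPS*, 2021. arXiv:2010.00587.

[Hoeffding, 1963] W. Hoeffding. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, 58(301):13–30, 1963.

[Kakade, 2003] S. M. Kakade. *On the sample complexity of reinforcement learning*. PhD thesis, University College London, 2003.

[Kearns and Singh, 2002] M. Kearns and S. Singh. Near-optimal reinforcement learning in polynomial time. *Machine Learning*, 49:209–232, 2002.

[Lattimore and Hutter, 2014] T. Lattimore and M. Hutter. Near-optimal PAC bounds for discounted MDPs. *Theoretical Computer Science*, 558:125–143, 2014.

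[Rao and Whiteson, 2012] K. Rao and S. Whiteson. V-MAX: tempered optimism for better PAC reinforcement learning. In *AAMAS*, pages 375–382, 2012.

[Simchowitz and Jamieson, 2019] M. Simchowitz and K. Jamieson. Non-asymptotic gap-dependent regret bounds for tabular MDPs. arXiv:1905.03814, 2019.

[Strehl *et al.*, 2009] A. L. Strehl, L. Li, and M. L. Littman. Reinforcement learning in finite MDPs: PAC analysis. *Journal of Machine Learning Research*, 10:2413–2444, 2009.

[Weissman *et al.*, 2003] T. Weissman, E. Ordentlich, G. Seroussi, S. Verdú, and M. J. Weinberger. Inequalities for the $L_1$ deviation of the empirical distribution. Technical Report HPL-2003-97, Hewlett-Packard Laboratories, 2003.

[Zhang, Tang and Yao, 2015] L. Zhang, K. Tang, and X. Yao. Increasingly cautious optimism for practical PAC-MDP exploration. In *IJCAI*, 2015.

[Zhang, Zhou and Ji, 2020] Z. Zhang, Y. Zhou, and X. Ji. Model-free reinforcement learning: from clipped pseudo-regret to sample complexity. arXiv:2006.03864, 2020.

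[Zhou *et al.*, 2026] R. Zhou, Z. Zhang, M. Fazel, and S. S. Du. Asymptotically optimal regret for reinforcement learning without horizon dependence. arXiv:2607.19854, 2026.
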